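# The photon-counting cost of quantum similarity measurements

Claude

*Autonomous unpublished manuscript*

**Abstract.** The overlap of two $M$-mode states of light can be measured with a layer of beamsplitters and $M$ photon-number detectors. Here we prove that the detectors cannot be traded for Gaussian optics, even with unlimited squeezing, quantum memory and adaptive homodyne detection across exponentially many copies. Our main result is a lifting theorem: for every basis-independent task, a non-Gaussian readout of $t$ modes is worth at most about $2t/M$ copies of the data. It follows that overlap estimation with $t<M$ detectors per round takes $2^{\Theta(M-t)}$ copies at one photon per mode. For the trace of a product of $k$ states, the same transition occurs at exactly $(k-1)M$ detectors. Estimating an overlap to error $\epsilon$ from subexponentially many copies takes $\Theta(M/\epsilon^2)$ detections in total. For protocols with an energy-independent guarantee, this count holds for any number of copies and any finite amount of feed-forward.

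## I. Introduction

Comparing two quantum states is the basic operation of kernel methods, of fidelity-based training and of cross-device verification. For light there is a simple way to do it. Interfering two $M$-mode states on balanced beamsplitters and recording the photon-number parity of $M$ outputs gives an unbiased estimate of $\mathrm{Tr}[\rho_1\rho_2]$ [1–4]. Li *et al.* [1] recently used this measurement for machine learning on a photonic chip. They argued that it is both sample-optimal and hardware-efficient, since it uses $O(\epsilon^{-2})$ copies at any mode number and energy. A Fourier interferometer extends it to $\mathrm{Tr}[\rho_1\cdots\rho_k]$, and only $(k-1)M$ of its outputs need to be counted [4,5].

These schemes use two resources: interference between copies and non-Gaussian detection. The first is known to be necessary. Distributed measurements need exponentially many copies [6,7], and so do measurements of a $k$th-order trace that act on only $k-1$ copies at a time [8]. Those results do not constrain the second resource. A receiver could store all its copies, entangle them with squeezers and interferometers, homodyne them adaptively, and try to steer the relevant information into a few photon counters. The qubit analogue of this hope is true, since Clifford gates and Pauli measurements implement the destructive swap test [2].

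Existing limits on Gaussian measurements do not settle the question. They include bosonic data hiding [9] and polynomial separations in Gaussian-state tomography [10]. The nearest precedent is an $\exp(\Omega(M^{1/3}))$ lower bound for agnostic tomography, built from states with close Wigner functions and different vacuum probabilities [11]. These bounds concern Gaussian or Wigner-positive readout, which excludes even one photon counter. In the circuit model, Wang [12] converted sample lower bounds into time lower bounds and proved the swap test time-optimal. That argument charges for every gate, whereas here all Gaussian operations are free.

We show that a photonic protocol for a basis-independent task can be simulated from very few copies. Their number is set by the non-Gaussian detections alone, at a rate of two copies per $M$ detected modes. This is the rate that the beamsplitter scheme achieves. Copy lower bounds for such tasks therefore become lower bounds on photon counting.

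## II. Measurement schemes

The data are unknown $M$-mode states $\rho_1,\dots,\rho_K$, supplied as a fixed collection of $N$ copies in total. A state has *bounded energy* if its mean total photon number is at most $M$.

A *round with budget* $(t,B)$ takes any set of unused copies and finitely many vacuum modes. It has two parts.

1. A **Gaussian stage** performs a bounded number of steps. Each step applies a Gaussian unitary, homodynes a mode, or passes a mode to the detector unit. At most $t$ modes are passed. Steps may depend on all earlier homodyne outcomes.
2. A **detector unit** sees the whole record, may store the modes it receives, and may measure them jointly in any way. It never returns a mode. The Gaussian stage may request up to $B$ bits from it and use them to choose later steps.

A *protocol* is a bounded sequence of rounds linked by classical information. Each round, including its copies and budget, may be chosen from the full record so far. The protocol has *terminal readout* if $B=0$ in every round. The schemes of Refs. [1–5] have terminal readout. A Gaussian circuit with $t$ on/off or parity detections and arbitrary feed-forward is a single round with budget $(t,t)$.

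A task is *invariant* if its set of correct answers is unchanged when one isometry is applied to all the states. Estimating overlaps, kernel matrices, fidelities and entropies are examples.

## III. Detector complexity optimality

**Theorem 1 (Lifting at bounded energy).** *There is a universal constant $C$ with the following property. Let $D\ge1$ and $0<r<M/2$, and suppose that*
$$\Delta:=C\left[Ne^{-r/32}+(N^2D^22^{-M})^{1/3}\right]<1 .$$
*For every terminal-readout protocol on $N$ copies, there are a random isometry $V$ from $\mathbb C^D$ to the $M$-mode Fock space and a simulator acting on $D$-dimensional states such that:*

1. *Every state in the range of $V$ has bounded energy.*
2. *For a round with budget $(t,0)$, the simulator measures at most $2\lfloor t/(M-2r)\rfloor$ copies.*
3. *For all states $\rho_a$ on $\mathbb C^D$, the simulator's record is within total variation distance $\Delta$ of the protocol's record on the states $V\rho_aV^\dagger$, averaged over $V$.*
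4. *If $k\geq2$ and every round has $t\le(k-1)M-2k^3r$, the law of the simulator's record depends only on traces of products of fewer than $k$ states.*

For polynomial $N$ and $D$ we may take $r=O(\log M)$, so $t$ detections are worth at most $(2+o(1))t/M$ copies. Taking $r=M/4$ allows exponentially large $N$ and $D$, and shows that a task needing $S$ copies needs $MS/4$ detections. Conversely, any measurement on $S$ copies detects only $MS$ modes.

The guarantee of Ref. [1] is independent of energy. For protocols that share this property, the simulation is exact and tolerates feed-forward.

**Theorem 2 (Energy-independent lifting).** *Suppose a one-round protocol with budget $(t,B)$ solves an invariant task with finitely many answers, with probability at least $p$ on all finite-energy states. Then, for every $D$, a measurement on $2\lfloor t/M\rfloor$ copies of each state solves the task on $\mathbb C^D$ with probability at least $p$. This holds for all finite $N$ and $B$.*

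The beamsplitter scheme estimates an overlap with $O(M/\epsilon^2)$ detections. The next theorem gives the corresponding lower bounds.

**Theorem 3.** *There is a universal $c>0$ such that the following holds for $\epsilon\le1/8$. Consider a protocol that estimates $\mathrm{Tr}[\rho_1\rho_2]$ to additive error $\epsilon$ with probability at least $2/3$.*

- *(a) If it has terminal readout, works on bounded-energy states and has $N\le ce^{M/128}$, its budgets $t$ sum to at least $cM/\epsilon^2$ in the worst case.*
- *(b) If it is one round with budget $(t,B)$ and works on all finite-energy states, then $t\ge cM/\epsilon^2$.*
- *(c) If it is one round with budget $(t,B)$, works on bounded-energy states and has $N\le ce^{M/20}$, then $t+B\ge cM/\epsilon$.*

## IV. Sample complexity with limited detectors

We next fix the number of detectors and allow them to be reused in every round. Each missing detector then costs a constant factor in samples.

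**Theorem 4.** *For each $k\ge2$ there is $\epsilon_k>0$, with $\epsilon_2=1/2$, such that the following holds for $0<\epsilon<\epsilon_k$. Let $N^*$ be the least number of copies with which a terminal-readout protocol, detecting at most $t$ modes per round, estimates $\mathrm{Tr}[\rho_1\cdots\rho_k]$ on bounded-energy states to error $\epsilon$ with probability at least $2/3$. Then*
$$c\,e^{cs}\le N^*\le C\,e^{Cs},\qquad s=\max\{0,(k-1)M-t\},$$
*where $c,C>0$ depend only on $k$ and $\epsilon$. The upper bound uses only passive optics, photon counting and homodyne detection.*

*If $s>0$, no finite number of copies suffices for all finite-energy states, even with any fixed number of feed-forward bits per round.*

**Table I.** Copies needed to estimate an overlap to constant error at bounded energy.

| Measurement | Copies | Source |
|---|---|---|
| Distributed, arbitrary local detectors | exponential in $M$ | [6,7] |
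| Global and adaptive Gaussian | $2^{\Theta(M)}$ | Theorem 4 |
| The same, with $t<M$ detectors per round | $2^{\Theta(M-t)}$ | Theorem 4 |
| Beamsplitters and $M$ detectors | $O(1)$ | [1,3,4] |

## V. Discussion

The exponential advantage of joint overlap measurement requires both interference and photon counting on essentially all $M$ modes. The beamsplitter scheme and its Fourier generalisation use the smallest number of detected modes compatible with an energy-independent guarantee. The hierarchy of multi-state measurements anticipated in Ref. [1] has a definite hardware cost of $M$ further detectors per order.

The budget counts detected modes, so a device that absorbs several time bins counts several times. Non-Gaussian ancillas are covered when they are heralded by counted detections. The hard states of Theorem 1 contain $\Theta(M)$ photons, and we make no claim for single-photon encodings.

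One case is not resolved tightly. With bounded energy and feed-forward onto stored light, Theorem 3(c) leaves a gap between $M/\epsilon$ and $M/\epsilon^2$. We do not know whether feed-forward can improve the dependence on precision there.

## Methods

### Homodyne detection as a which-path measurement

We encode the data in a random subspace of thermal light. The encoded copies then behave like a superposition over all orderings of $N$ random coherent states, and the data appear only in the interference between orderings. Such interference disappears when the record reveals the ordering [13].

A Gaussian stage that spares $t$ modes can hide the ordering of only about $2t/M$ copies (Lemma S2). The count resembles stabiliser-nullity arguments [14]. There are two difficulties. The measured quadratures are chosen adaptively, which Lemma S3 handles with a supermartingale. The hidden copies also have too many orderings for a union bound, which Lemma S4 avoids by locating each coherent state separately.

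### Other ingredients

Rounds are decoupled by the one-sided likelihood-ratio method of Refs. [8,15], which we derive here from Bombieri's inequality [16]. The hard instances of order $k$ use moment matching, as in Ref. [8]. Theorem 3(c) uses the polynomial method [17]. The upper bound in Theorem 4 combines the interferometer of Refs. [4,5] with homodyne tomography [18].

# Supplementary Information

## SI. Random photonic states

### A. Preliminaries

We label a coherent state $|\alpha\rangle$ by its real vector of quadrature means, with vacuum variance $1/2$. The $M$-mode thermal state with $\nu$ photons per mode is $\tau=\mathbb E|\alpha\rangle\langle\alpha|$, where $\alpha\sim\mathcal N(0,\nu I)$. Put $d=(1+2\nu)^M=1/\mathrm{Tr}\,\tau^2$, and let $\hat n$ be the total photon number. The state $d\tau^2$ is thermal with $\nu'=\nu^2/(1+2\nu)$ photons per mode, so
$$\mathrm{Tr}[\hat n^2\tau^2]=\frac{M^2\nu'^2+M\nu'(1+\nu')}{d}\le\frac{2\nu^2M^2}{d}.\tag{S1}$$

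A permutation $\pi\in S_N$ moves tensor factor $i$ to position $\pi(i)$. It acts in the same way on $\alpha=(\alpha_1,\dots,\alpha_N)$. Let $|\pi|$ be the number of points it moves. At most $N^l$ permutations have $|\pi|=l$.

For a state $R$ on $(\mathbb C^D)^{\otimes N}$, define
$$\Omega(R)=\sum_{\pi}\mathrm{Tr}[\pi^{-1}R]\,\pi\tau^{\otimes N}=\sum_\pi \mathrm{Tr}[\pi^{-1}R]\;\mathbb E|\pi\alpha\rangle\langle\alpha| .$$
Since $\mathrm{Tr}\,\tau^l\le d^{-l/2}$ for $l\ge2$, we have, when $N\le\sqrt d/2$,
$$|\mathrm{Tr}\,\Omega(R)-1|\le\sum_{l\ge2}(N/\sqrt d)^l\le 2N^2/d.\tag{S2}$$

### B. Encoding and decoupling of rounds

We may assume that a protocol uses every copy, by adding a last round with $t=0$ that discards the rest. A one-round protocol simply takes all the copies. Let $R_j$ be the product of the $D$-dimensional states of the $N_j$ copies selected in round $j$. Let $Q$ be the measure on records obtained by feeding $\Omega(R_j)$ to round $j$, for every $j$.

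**Lemma S1.** *Suppose $\xi=(N^2D^2/d)^{1/3}$ is below a small universal constant. There is a random isometry $V$, whose law depends only on $M,N,D,\nu$, with $V^\dagger\hat nV\le2\nu M$ and the following property. For every protocol and all $\rho_a$, the averaged law $P$ of the record on the states $V\rho_aV^\dagger$ satisfies $\|P-Q\|_1=O(\xi)$.*

*Proof.* Let $G=\tau^{1/2}g$, where $g$ has $D$ columns of independent standard complex Gaussians in the Fock basis. Wick's formula gives
$$\mathbb E\,G^{\otimes N}RG^{\dagger\otimes N}=\Omega(R).$$
For $A\in\{I,\hat n\}$, computing the variance of each entry gives
$$\mathbb E\|G^\dagger AG-\mathrm{Tr}[A\tau]I\|_F^2=D^2\,\mathrm{Tr}[A^2\tau^2].$$
By Markov's inequality and (S1), the event
$$\|G^\dagger G-I\|\le\xi/N,\qquad G^\dagger\hat nG\le\tfrac32\nu M$$
fails with probability at most $\xi+8\xi^3$. Let $V=G(G^\dagger G)^{-1/2}$, conditioned on this event. Then $V^\dagger \hat nV\le2\nu M$ and $\|G^{\otimes N}-V^{\otimes N}\|=O(\xi)$.

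The event's contribution to $\Omega(R)$ is therefore within $O(\xi)$ of $\mathbb E\,V^{\otimes N}RV^{\dagger\otimes N}$ in trace norm. The remaining contribution is positive, and by (S2) its trace is $O(\xi)$. Let $P'$ be the measure obtained by running the whole protocol on $\Omega(R)$, with $R$ the product of all $N$ copies. We have shown that $\|P-P'\|_1=O(\xi)$.

We claim that $P'\ge Q$. First truncate $G$ to finitely many Fock levels, so that each round's measurement has a density. For a fixed record, the density of $P'$ is $\mathbb E\prod_jq_j(g)$ and that of $Q$ is $\prod_j\mathbb E\,q_j(g)$, where
$$q_j(g)=\mathrm{Tr}[E_j\,G^{\otimes N_j}R_jG^{\dagger\otimes N_j}],\qquad E_j\ge0 .$$
Each $q_j$ is a sum of squared moduli of homogeneous holomorphic polynomials in $g$. Bombieri's inequality [16], in Gaussian normalisation, states that such polynomials satisfy $\mathbb E|f_1f_2|^2\ge\mathbb E|f_1|^2\,\mathbb E|f_2|^2$. Applying it repeatedly proves the claim for truncated $G$. The truncated operators $\Omega$ converge in trace norm, so the claim holds in general.

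By (S2), $P'$ has mass at most $1+2N^2/d$. Applying (S2) round by round and using $\sum_jN_j^2\le N^2$ shows that $Q$ has mass at least $1-2N^2/d$. Hence $\|P'-Q\|_1\le4N^2/d$. ∎

We will replace the rounds of $Q$ one at a time. Suppose that, after every history, the outcome measure of round $j$ is within $N_j\delta$ of a nonnegative measure of mass at most $1+N_j\delta$. Backward induction on the rounds shows that the composition $Q'$ of these measures obeys
$$\|Q-Q'\|_1\le N\delta\,e^{2N\delta}.\tag{S3}$$

## SII. The Gaussian stage

In this section we consider one round, and $N$ denotes its number of copies. We assume $N\ge2$. For $N\le1$ there are no nontrivial permutations, and the simulations below are exact and use no copies.

### A. Normal form

Fix the string $b\in\{0,1\}^B$ of feed-forward bits. This determines a Gaussian stage that receives nothing from the detector unit. By adding vacuum modes and homodyning leftover modes, we may assume that it starts with $n$ modes, passes exactly $t$ and homodynes $m=n-t$.

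In the Heisenberg picture it measures $m$ commuting, linearly independent quadratures of the input. Subtracting known displacements and applying Gram–Schmidt changes the record invertibly. We may therefore assume that the coefficient vectors $\tilde v_1,\dots,\tilde v_m\in\mathbb R^{2n}$ are orthonormal, and that $\tilde v_j$ depends only on the earlier outcomes $y_1,\dots,y_{j-1}$.

Let $v_j$ be the restriction of $\tilde v_j$ to the $N$ copies, so that $\sum_jv_jv_j^T\le I$. Let $K_y$ be the Kraus operator from the copies to the $t$ passed modes. Orthonormal commuting quadratures are independent in a coherent state, so
$$p(y|\alpha):=\|K_y|\alpha\rangle\|^2=\prod_{j=1}^m\gamma(y_j-v_j\cdot\alpha),$$
where $\gamma(x)\propto e^{-x^2}$ is the normal density of variance $1/2$. Write $p(y)=\mathbb E\,p(y|\alpha)$.

On input $\Omega(R)$, the passed modes hold
$$\Omega_y(R)=\sum_\pi\mathrm{Tr}[\pi^{-1}R]\,X_\pi(y),\qquad X_\pi(y)=\mathbb E\,K_y|\pi\alpha\rangle\langle\alpha|K_y^\dagger .$$
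The triangle inequality gives
$$\|X_\pi(y)\|_1\le\beta_\pi(y):=\mathbb E\sqrt{p(y|\alpha)\,p(y|\pi\alpha)}.\tag{S4}$$

For fixed $b$, the unit's operations commute with the later Gaussian steps, because they act on different modes. They can be postponed to the end, where they form a measurement on $\Omega_y(R)$ whose effects sum to at most $I$. An integrated trace-norm error that holds for each $b$ thus gives at most $2^B$ times that error in the record.

### B. Linked copies

Let $v_j^{(i)}\in\mathbb R^{2M}$ be the part of $v_j$ on copy $i$. Define
$$u_i=(v_1^{(i)},\dots,v_m^{(i)}),\qquad w(i,l)=\tfrac12|u_i-u_l|^2,\qquad a_\pi=\tfrac12\sum_iw(i,\pi(i)).$$
All of these depend on $y$. Fix $0<r<M/2$, and *link* distinct copies $i,l$ if $w(i,l)<r$. We call the connected components *blocks*. Let $H_y$ be the set of copies with at least one link, and let $S_y$ be the group of permutations that preserve every block.

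**Lemma S2.** *For every $y$:*

1. $|H_y|\le2\lfloor t/(M-2r)\rfloor$.
2. *If $t\le(k-1)M-2k^3r$, every block has fewer than $k$ elements.*
3. *$a_\pi\ge M|\pi|/2-t$ for all $\pi$, and $a_\pi\ge r$ for $\pi\notin S_y$.*

*Proof.* Identify $\mathbb R^{2n}$ with $\mathbb C^n$. The real and imaginary parts of the Hermitian product are the Euclidean and symplectic products. So the $\tilde v_j$ are orthonormal in $\mathbb C^n$, and $t$ further vectors complete them to an orthonormal basis.

Let $\Gamma_{il}=u_i\cdot u_l$, and define $\Gamma'$ in the same way from the $t$ further vectors. Taking the real part of the trace of block $(i,l)$ of the completeness relation gives
$$\Gamma+\Gamma'=MI_N,\qquad \Gamma'\ge0,\qquad \mathrm{Tr}\,\Gamma'\le t .$$
For a set $U$ of copies, let $\Pi_U$ project onto the vectors in $\mathbb R^N$ that are supported on $U$ and have zero sum. Then $\mathrm{Tr}[\Pi_U\Gamma]$ is the sum of squared distances of the $u_i$, $i\in U$, from their mean. For any $l\in U$ this gives
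$$\mathrm{Tr}[\Pi_U\Gamma']\ge(|U|-1)M-\sum_{i\in U}|u_i-u_l|^2.\tag{S5}$$

For part 1, a minimal edge cover partitions $H_y$ into stars, each with at least one leaf. Their projectors are orthogonal. If there are $L$ leaves in total, summing (S5) gives $t\ge L(M-2r)$. Also $|H_y|\le2L$.

For part 2, a block of size at least $k$ contains a connected set $U$ of size $k$. Within it, $|u_i-u_l|\le(k-1)\sqrt{2r}$. Then (S5) gives $t\ge(k-1)M-2(k-1)^3r$, a contradiction.

For part 3, regard $\pi$ as an $N\times N$ matrix and put $T=(I-\pi)(I-\pi)^T/4$. Then $0\le T\le I$ and $\mathrm{Tr}\,T=|\pi|/2$, so
$$a_\pi=\mathrm{Tr}[T\Gamma]=M|\pi|/2-\mathrm{Tr}[T\Gamma']\ge M|\pi|/2-t.$$
If $\pi\notin S_y$, one of its cycles crosses between blocks at least twice, so $a_\pi\ge r$. ∎

### C. Loss of interference

**Lemma S3.** *Let $\kappa=2\nu/(1+2\nu)$. For every $\pi$,*
$$\int\beta_\pi(y)\,(1+\kappa)^{a_\pi/2}\,dy\le1,\qquad \int\beta_\pi(y)\,(1+2\nu a_\pi)^{2/N^2}dy\le1 .$$

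*Proof.* Put $g_j=(v_j+\pi^Tv_j)/2$ and $f_j=(v_j-\pi^Tv_j)/2$. Then $|f_j|\le1$ and $\sum_j|f_j|^2=a_\pi$. Define
$$Z_j=\mathbb E\prod_{i\le j}\gamma(y_i-g_i\cdot\alpha)\,e^{-(f_i\cdot\alpha)^2}.$$
We have $Z_0=1$, and completing the square gives $Z_m=\beta_\pi$. Including the prior, the integrand of $Z_j$ is a multiple of a Gaussian density in $\alpha$ with precision matrix
$$J_j=\nu^{-1}I+\sum_{i\le j}\left(v_iv_i^T+\pi^Tv_iv_i^T\pi\right).$$

Let $s_j=f_j^TJ_{j-1}^{-1}f_j$, which depends only on $y_1,\dots,y_{j-1}$. A normal variable $x$ with variance $s$ and any mean satisfies $\mathbb Ee^{-x^2}\le(1+2s)^{-1/2}$. Hence $\int Z_j\,dy_j\le Z_{j-1}(1+2s_j)^{-1/2}$. Integrating over $y_m,\dots,y_1$ in turn gives
$$\int\beta_\pi(y)\prod_j(1+2s_j)^{1/2}\,dy\le1.\tag{S6}$$

Since $J_{j-1}\le(\nu^{-1}+2)I$, we have $1+2s_j\ge1+\kappa|f_j|^2\ge(1+\kappa)^{|f_j|^2}$. With (S6) this proves the first bound.

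For the second, let $W$ be the range of $I-\pi^T$. It is invariant under $\pi$ and contains every $f_j$. Put $\theta_j=\sum_{i\le j}|P_Wv_i|^2$, where $P_W$ projects onto $W$. On $W$, the quadratic form of $J_{j-1}$ is at most $\nu^{-1}+2\theta_{j-1}$. Cauchy–Schwarz then gives
$$s_j\ge\frac{|f_j|^2}{\nu^{-1}+2\theta_{j-1}}.$$
The eigenvalues of $\pi$ are roots of unity of order at most $N$. So the nonzero singular values of $(I-\pi^T)/2$ lie in $[2/N,1]$. With $\lambda=4/N^2\le1$, this gives $|f_j|^2\ge\lambda(\theta_j-\theta_{j-1})$ and $\theta_m\ge a_\pi$. Using $1+\lambda x\ge(1+x)^\lambda$, we obtain
$$1+2s_j\ge\left(\frac{1+2\nu\theta_j}{1+2\nu\theta_{j-1}}\right)^{\lambda}.$$
The product telescopes, and (S6) gives the second bound. ∎

For $\nu=1/2$ we have $\kappa=1/2$ and $\ln(3/2)>2/5$. Lemmas S2 and S3 then give
$$\int\beta_\pi(y)\,dy\le e^{t/5-M|\pi|/10}.\tag{S7}$$

### D. Locating the coherent states

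Draw $\alpha$ from its Gaussian prior and $y$ from $p(y|\alpha)$. Let $\mu_i=\mathbb E[\alpha_i|y]$. Assign each point of $\mathbb R^{2M}$ to the block of its nearest $\mu_i$, breaking ties by index. Call $\alpha$ *good for $y$* if every $\alpha_i$ is assigned to the block containing $i$.

**Lemma S4.** *For $\nu=1/2$, the probability that $\alpha$ is not good for $y$ is at most $N^2e^{-r/16}$.*

*Proof.* Let $A=\sum_jv_jv_j^T$, so that $0\le A\le I$. Given $y$, the vector $\alpha$ is Gaussian with covariance $\Sigma=\frac12(I+A)^{-1}$. Thus
$$\tfrac14I\le\Sigma\le\tfrac12(I-A/2).$$
Fix $i\ne l$. Put $\zeta=(\alpha_i-\alpha_l)/\sqrt2$, $w=w(i,l)$ and $x=|\mu_i-\mu_l|^2$. The posterior covariance of $\zeta$ satisfies $\Sigma_\zeta\ge I/4$ and
$$\det(2\Sigma_\zeta)\le\exp\big(\mathrm{Tr}[2\Sigma_\zeta]-2M\big)\le e^{-w/2}.$$
The posterior mean of $\zeta$ has squared length $x/2$. So the ratio of the posterior density to the prior density at $\zeta=0$ is at least $e^{w/4-x}$. By Bayes' rule this ratio equals $p(y|\zeta=0)/p(y)$, whose mean is one. Hence $\mathbb E\,e^{w/4-x}\le1$.

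The point $\alpha_i$ is at least as close to $\mu_l$ as to $\mu_i$ exactly when $(\alpha_i-\mu_i)\cdot(\mu_l-\mu_i)\ge x/2$. Given $y$, this has probability at most $e^{-x/4}$, because $\Sigma\le I/2$. Copies in different blocks have $w\ge r$, and Jensen's inequality gives
$$\mathbb E\big[\mathbf 1_{w\ge r}\,e^{-x/4}\big]\le e^{-r/16}\,\mathbb E\big[(e^{w/4-x})^{1/4}\big]\le e^{-r/16}.$$
A union bound over $i,l$ completes the proof. ∎

## SIII. Lifting theorems

### A. A map on the linked copies

Define
$$\Phi_y(R)=\sum_{\pi\in S_y}\mathrm{Tr}[\pi^{-1}R]\,X_\pi(y).$$
For any state $R$ with purification $|R\rangle$, put
$$|\Psi_\sigma\rangle=(N!)^{-1/2}\,K_y|\sigma\alpha\rangle\otimes\sigma^{-1}|R\rangle .$$
Let $\Psi=\sum_\sigma\Psi_\sigma$. For each right coset $\mathcal C=S_y\sigma$, let $\Psi_{\mathcal C}=\sum_{\sigma\in \mathcal C}\Psi_\sigma$. The prior of $\alpha$ is permutation invariant, so each pair $(\sigma,\sigma')$ contributes $1/N!$ times the term with $\pi=\sigma\sigma'^{-1}$. Therefore
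$$\Omega_y(R)=\mathbb E\,\mathrm{Tr}_2|\Psi\rangle\langle\Psi|,\qquad \Phi_y(R)=\mathbb E\sum_{\mathcal C}\mathrm{Tr}_2|\Psi_{\mathcal C}\rangle\langle\Psi_{\mathcal C}|,\tag{S8}$$
where $\mathrm{Tr}_2$ traces out the second factor.

The second formula shows that $\Phi_y$ is completely positive. By its definition it depends only on the marginal of $R$ on $H_y$, so it is a completely positive map on those copies. If $R$ is a product and all blocks have fewer than $k$ elements, $\Phi_y(R)$ depends only on traces of products of fewer than $k$ states.

### B. Proof of Theorem 1

Take $\nu=1/2$, so that $d=2^M$. For $C$ large enough, $\Delta<1$ ensures that Lemma S1 applies and that $Ne^{-r/32}\le1/24$. Take $V$ from Lemma S1, which gives part 1. We first treat a single round, and write $N$ for its number of copies.

*Different orderings are nearly orthogonal.* Extend the Gaussian stage by homodyning its $t$ passed modes. The modulus of the inner product of two vectors is at most the integral of the product of the moduli of their wavefunctions. Applying (S7) to the extended stage, which passes no modes, gives
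$$\omega:=\sum_{\pi\ne\mathrm{id}}\int\mathbb E\,\big|\langle\alpha|K_y^\dagger K_y|\pi\alpha\rangle\big|\,dy\le\sum_{l\ge2}(Ne^{-M/10})^l\le2N^2e^{-M/5}.$$
It follows that $\int\mathbb E\sum_{\sigma\ne\sigma'}|\langle\Psi_\sigma|\Psi_{\sigma'}\rangle|\,dy\le\omega$.

*One coset dominates.* Fix $\alpha$ and $y$. The ordering $\sigma\alpha$ is good exactly when, for every $i$, position $\sigma(i)$ lies in the block assigned to $\alpha_i$. These $\sigma$ form either one coset of $S_y$ or the empty set. Split $\Psi=\Psi_{\rm g}+\Psi_{\rm b}$ into its good and bad orderings.

After averaging over $\alpha$ and integrating over $y$, the terms $\|\Psi_\sigma\|^2$ sum to one. By Lemma S4, the bad ones sum to at most $N^2e^{-r/16}$. Put $\eta=N^2e^{-r/16}+\omega\le3N^2e^{-r/16}$. Adding the off-diagonal terms gives
$$\int\mathbb E\|\Psi_{\rm g}\|^2dy\le1+\eta,\qquad\int\mathbb E\|\Psi_{\rm b}\|^2dy\le\eta,\qquad\int\mathbb E\sum_{\mathcal C\text{ bad}}\|\Psi_{\mathcal C}\|^2dy\le\eta .$$
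The term $|\Psi_{\rm g}\rangle\langle\Psi_{\rm g}|$ cancels between the two formulas in (S8). By Cauchy–Schwarz,
$$\int\|\Omega_y(R)-\Phi_y(R)\|_1\,dy\le2\sqrt{\eta(1+\eta)}+2\eta\le9Ne^{-r/32}.\tag{S9}$$

*The simulator.* Let $e(y)=\sum_{\pi\ne\mathrm{id}}|\mathrm{Tr}\,X_\pi(y)|$, so that $\int e(y)\,dy\le\omega$. Every state $R$ satisfies $|\mathrm{Tr}\,\Phi_y(R)-p(y)|\le e(y)$. Hence $\Phi_y/(p(y)+e(y))$ is a trace-nonincreasing quantum operation.

The simulator samples $y$ from $p(y)$, which requires no data. It takes the copies in $H_y$ and applies this operation, preparing vacuum if the operation fails. It then performs the detector unit's measurement. The successful branch differs from $\Phi_y(R)$ by at most $e(y)$ in trace norm, and the failure density is at most $2e(y)$. With (S9), the error of the round is at most
$$9Ne^{-r/32}+3\omega\le12Ne^{-r/32}.$$

Simulate every round in this way. Equation (S3) with $\delta=12e^{-r/32}$, together with Lemma S1, gives part 3. Parts 2 and 4 follow from parts 1 and 2 of Lemma S2. ∎

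### C. Proof of Theorem 2

Choose $r>0$ so small that $\lfloor t/(M-2r)\rfloor=\lfloor t/M\rfloor$, and put $h=2\lfloor t/M\rfloor$. Combining (S4), part 3 of Lemma S2 and the second bound of Lemma S3 gives
$$\sum_b\int\|\Omega_{b,y}(R)-\Phi_{b,y}(R)\|_1\,dy\le2^BN!\,(1+2\nu r)^{-2/N^2}.\tag{S10}$$
Fix $D$ and let $\nu\to\infty$. Both this error and the error in Lemma S1 tend to zero.

Each $\Phi_{b,y}$ acts on at most $h$ copies, which can be drawn from $R_0=(\rho_1\otimes\cdots\otimes\rho_K)^{\otimes h}$. Apply the adjoint of $\Phi_{b,y}$ to the unit's effect for answer $o$, integrate over $y$ and sum over $b$. Then average over permutations among copies of the same state. This gives operators $F_o^{(\nu)}\ge0$ such that, for all inputs,
$$\mathrm{Tr}[F_o^{(\nu)}R_0]-P_\nu(o)\longrightarrow0 .$$
Here $P_\nu$ is the protocol's answer distribution on the encoded states, averaged over $V$.

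Taking maximally mixed inputs shows that the $F_o^{(\nu)}$ are bounded. Along a subsequence they converge to operators $F_o\ge0$ with $\mathrm{Tr}[\sum_oF_oR_0]=1$ for every $R_0$. The states $R_0$ span the operators invariant under those permutations, so $\sum_oF_o=I$.

The encoded states have finite energy and the task is invariant. So each $P_\nu$ gives the correct answers probability at least $p$, and the measurement $\{F_o\}$ does too. ∎

## SIV. Overlap and multivariate trace estimation

### A. Proof of Theorem 3

Take $\rho_1=|0\rangle\langle0|$, and let $\rho_2$ be the pure qubit state $\cos(\phi/2)|0\rangle+\sin(\phi/2)|1\rangle$. The overlap is $(1+\cos\phi)/2$. Comparing the estimate with $1/2$ distinguishes the two angles in $(0,\pi)$ with $\cos\phi=\pm4\epsilon$.

The two choices of $\rho_2$ have fidelity $1-16\epsilon^2$, so $S$ copies of them are at trace distance at most $4\epsilon\sqrt S$. Success probability $0.6$ on both therefore requires $S\ge1/(400\epsilon^2)$, as in Refs. [1,6].

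(a) Suppose the budgets always sum to at most $T$. Apply Theorem 1 with $D=2$ and $r=M/4$. For small $c$ we have $\Delta\le1/15$. The simulator then succeeds with probability at least $0.6$ using at most $4T/M$ copies, so $T\ge M/(1600\epsilon^2)$.

(b) Theorem 2 gives $2t/M\ge1/(400\epsilon^2)$.

(c) Take $\nu=1/2$ and $h=\lfloor20(t+B)/M\rfloor$. By (S7), deleting from $\Omega(R)$ all terms with $|\pi|>h$ changes any outcome probability by at most
$$2^B\sum_{l>h}N^le^{t/5-Ml/10}\le\sum_{l>h}c^l\le2c .$$
Each remaining coefficient $\mathrm{Tr}[\pi^{-1}R]$ is a trigonometric polynomial in $\phi$ of degree at most $h$. Consider the averaged probability that the estimate exceeds $1/2$. By Lemma S1, for small $c$ it is uniformly within $1/20$ of a real trigonometric polynomial $f$ of degree at most $h$.

Thus $|f|\le21/20$, and $f$ changes by at least $7/30$ between two angles that are $O(\epsilon)$ apart. Bernstein's inequality $\|f'\|_\infty\le h\|f\|_\infty$ gives $h=\Omega(1/\epsilon)$. ∎

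### B. Proof of Theorem 4: lower bounds

Choose a $k$-dimensional state with distinct positive eigenvalues, and slightly change the constant term of its characteristic polynomial. The roots remain positive. By Newton's identities, their first $k-1$ power sums are unchanged and the $k$th changes. We obtain states $\rho,\rho'$ with
$$\mathrm{Tr}\,\rho^l=\mathrm{Tr}\,\rho'^l\quad(l<k),\qquad 2\epsilon_k:=|\mathrm{Tr}\,\rho^k-\mathrm{Tr}\,\rho'^k|>0 .$$
The two hard inputs are $(\rho,\dots,\rho)$ and $(\rho',\dots,\rho')$. For $k=2$ we instead use $(|0\rangle,|0\rangle)$ and $(|0\rangle,|1\rangle)$, which gives $\epsilon_2=1/2$. On the two encoded inputs, a successful protocol has records at total variation distance at least $1/3$.

The lower bound is trivial for $s=0$. For $s>0$, apply Theorem 1 with $D=k$ and $r=s/(2k^3)<M/2$. By part 4, the simulator's record has the same law on both inputs. Hence $\Delta\ge1/6$, and
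$$N=\Omega\!\left(\min\{e^{s/(64k^3)},\,2^{M/2}/k\}\right).$$
Since $s<kM$, this gives $N\ge ce^{cs}$.

For the last statement of the theorem, take $r=1/(2k^3)$. All blocks then have fewer than $k$ elements. Replace $\Omega_{b,y}$ by $\Phi_{b,y}$ in every round. The resulting measure is the same for both hard inputs. By (S2), (S3), (S10) and Lemma S1, its distance from the law of the true record tends to zero as $\nu\to\infty$. So the protocol fails on some finite-energy input.

### C. Proof of Theorem 4: upper bound

The quantity $\mathrm{Tr}[\rho_1\cdots\rho_k]$ is the expectation of a cyclic shift on $\rho_1\otimes\cdots\otimes\rho_k$. After a $k$-port Fourier interferometer on each mode, the shift becomes $\prod_j\omega_j^{\hat n_j}$ [4,5]. The product runs over the $(k-1)M$ nonsymmetric outputs, and each $\omega_j$ is a $k$th root of unity. If $s=0$, counting these outputs gives an unbiased estimator of modulus one.

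If $s>0$, choose a uniformly random set $U$ of $s$ of these outputs in each round, and count photons on the other $t$. The mean photon number in $U$ is at most $ks/(k-1)\le2s$. Put $\Lambda=\lceil4s/\epsilon\rceil$. By Markov's inequality, inserting the projector onto $\hat n_U\le\Lambda$ changes the expectation by at most $\epsilon/2$.

For $z$ uniform on the circle $|z|=e^{-\epsilon}$,
$$\mathbf 1_{\hat n_U\le\Lambda}\prod_{j\in U}\omega_j^{\hat n_j}=\mathbb E_z\Big[\sum_{l=0}^\Lambda z^{-l}\prod_{j\in U}(\omega_jz)^{\hat n_j}\Big].$$
For $|x|<1$, the generating function of the Laguerre polynomials expands $x^{\hat n}$ in single-mode displacement operators:
$$x^{\hat n}=\int_{\mathbb C}\frac{d^2\beta}{\pi(1-x)}\exp\!\Big(-\frac{1+x}{2(1-x)}|\beta|^2\Big)\hat D(\beta).$$
For $|x|=e^{-\epsilon}$, the coefficient has $L^1$ norm $2|1-x|/(1-|x|^2)\le4/\epsilon$. Each $\hat D(\beta)$ is a function of one quadrature with modulus one, so homodyne detection measures it.

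Sample $z$, and then sample one $\beta$ for each mode of $U$ in proportion to the modulus of its coefficient. Multiply the measured phases by the importance weights and by $\sum_lz^{-l}$. The result is an unbiased estimator of the truncated expectation, with modulus at most
$$L=(\Lambda+1)\,e^{\epsilon\Lambda}(4/\epsilon)^s .$$
By Hoeffding's inequality, $O(L^2/\epsilon^2)$ rounds give statistical error at most $\epsilon/2$ with probability at least $2/3$. Each round uses $k$ copies, so $N^*\le Ce^{Cs}$. ∎
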